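# Provably Scalable Freight Procurement on Direct Lanes in Distance-Priced Markets

Claude

*Autonomous unpublished manuscript*

A shipper that buys freight under volume discounts must decide, together with its contracts, which supplier serves which customer. Without transshipment, this decision contains the fixed-charge transportation problem, which for arbitrary prices is at least as hard to approximate as directed Steiner tree. We study markets in which lane lengths form a metric and all lanes share one tariff that is monotone, subadditive in volume, and at most proportional to distance. For $n$ sites with integer volumes and distances bounded by $N\ge n$, we give a randomized $O(\log n\log^{1+\delta}N)$-approximation for the single-period problem, running in time $N^{O(1/\delta)}$. To our knowledge, this is the first polylogarithmic guarantee, even for fixed charges equal to distances. In bounded doubling dimension, quasi-polynomial time gives a ratio of $2+\epsilon$, or $1+\epsilon$ if discounts are bounded. The guarantees extend to stationary multi-stage problems with bounded inventories, delivery within a stage, and worst-case long-run average cost. The ratio doubles if only the ranges of supplies and demands are known. It grows by a factor $O(\log N)$ if only their marginal distributions are known and all atoms have probability at least $1/N$. Finally, fixing lane volumes before seeing the tariff can cost a factor $\Omega(n^{1/3})$.

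*Key words*: freight procurement, fixed-charge transportation, approximation algorithms, multi-stage robust optimization

## 1. Introduction

Carriers charge less per tonne for larger commitments. A shipper therefore cannot choose its contracts one lane at a time: the volume on a lane determines its discount, and the discounts determine which lanes should carry volume.

The manuscript *Scalable Multi-Stage Stochastic Optimization for Freight Procurement in Transportation-Inventory Systems* (Anonymous n.d.) makes these decisions jointly. It proves that the joint problem is NP-hard with one period and one scenario, and then solves large instances by decomposition. It gives no bound on the effort needed to reach a good solution. It also proposes, as future work, methods for shippers that do not fully know the distribution of supply and demand.

We ask whether the joint problem can be solved with a guarantee on networks of any size. We show that it can when prices follow distance, both in one period and in two multi-stage models with incomplete distributional information.

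### 1.1. Background

We take two features from that manuscript. First, every shipment goes directly from a supplier to a customer. Second, its experiments use structured prices: contract rates are fractions of the standard rate that fall with ship size, and one instance family has standard rates proportional to distance.

Direct lanes make consolidation indirect. Suppose that several small mines serve a distant plant, while a large mine nearby serves many local customers. The small mines cannot combine their cargoes. They can, however, take over the local customers, which frees the large mine to fill one large ship for the distant plant. That exchange may itself be affordable only after similar exchanges over shorter distances. The cost of a long lane thus depends on decisions at every smaller scale.

### 1.2. Contributions

We make four contributions.

1. For metric distances and a common tariff, we give a polylogarithmic approximation for the single-period problem. Its running time is polynomial in a bound $N$ on the number of sites and the integer data (Theorem 1).
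2. For metrics of bounded doubling dimension, such as the plane or the sphere, we obtain a ratio of $2+\epsilon$ in quasi-polynomial time. With bounded discounts, the ratio is $1+\epsilon$ (Theorem 2).
3. We transfer these guarantees to stationary multi-stage problems in which only ranges or marginal distributions are known. The comparison is with all contract choices and all adaptive policies (Theorem 3).
4. We prove that joint optimization can beat every method that fixes lane volumes first by a factor $\Omega(n^{1/3})$, even on a line (Theorem 4).

Our results do not cover the finite-horizon model with known, independent stages studied by Anonymous (n.d.).

### 1.3. Outline

Section 2 discusses earlier work, and Section 3 defines the problems and states the guarantees. Section 4 reformulates the single-period problem. Section 5 gives the main algorithm, and Section 6 its enhancements. Section 7 compares joint and sequential planning, and Section 8 concludes. All proofs are in Appendix A.

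## 2. Literature Review

Classical transportation procurement selects bids for lane volumes that are already fixed (Caplice and Sheffi 2003). Anonymous (n.d.) lets those volumes respond to the bids. Theorem 4 shows how large the resulting benefit can be.

The single-period problem generalizes the fixed-charge transportation problem (Balinski 1961). That problem is strongly NP-hard even with equal fixed charges (see Angulo and Van Vyve 2017), so bounding the data by $N$ does not make it easy. The closest approximation results are those of Chen et al. (2025). They obtain constant ratios for equal fixed charges, and for pure fixed charges that depend only on the supplier. They also reduce directed Steiner tree to the case of arbitrary charges. Their algorithms do not cover charges given by a metric.

Buy-at-bulk network design uses similar tariffs but permits transshipment at every node. Tree embeddings give a logarithmic ratio there, because the routing on a tree is forced (Awerbuch and Azar 1997, Fakcharoenphol et al. 2004). With one sink, constant ratios are known (Guha et al. 2009), even for one routing that serves all concave tariffs (Goel and Post 2012). With direct lanes, a tree metric does not force the plan, and most of our work concerns what remains after the embedding.

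We borrow several ideas. Charging each edge of a forest to one endpoint is standard in range assignment (Kirousis et al. 2000). Keeping one representative of similar states is standard in approximate dynamic programming (Woeginger 2000). Working with residual requirements comes from covering problems (Wolsey 1982), and reducing tree height to obtain polynomial time appears in Chekuri et al. (2006). Section 6.1 adapts the portal method of Arora (1998) and Talwar (2004). Section 6.2 uses constant disturbances as in Blanchini et al. (1997), a flow exchange argument as in Gale and Politof (1981), and the comonotone bound of Tchen (1980).

The main new step is Proposition 1. It expresses feasibility on direct lanes through a recursion that is shallow, monotone, and of small dimension.

## 3. Problem Description and Notation

Let $\mathcal I^S$ and $\mathcal I^D$ be the suppliers and the customers. Write $\mathcal I=\mathcal I^S\cup\mathcal I^D$ and $n=|\mathcal I|$, and fix an integer $N\ge\max\{n,4\}$. Logarithms have base 2.

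A *plan* assigns an integer volume $z_{ij}\ge0$ to each lane $(i,j)\in\mathcal I^S\times\mathcal I^D$. The total volume $z(i)$ on the lanes at site $i$ may not exceed $N$. The single-period problem is

$$\mathbf P:\qquad \min_z\ \sum_{(i,j)}c(\ell_{ij},z_{ij})+\sum_{i\in\mathcal I}h_i(z(i)). \tag{1}$$

We assume the following.

- **(A1)** The lengths $\ell$ form a metric on $\mathcal I$ with integer values in $[0,N]$. Distinct sites may be at distance zero.
- **(A2)** The tariff $c$ is finite and nondecreasing in both arguments, with $c(\ell,0)=0$. It satisfies $c(\ell,x+x')\le c(\ell,x)+c(\ell,x')$, and $c(\theta\ell,x)\le\theta c(\ell,x)$ for $\theta\ge1$.
- **(A3)** Each site cost $h_i:\{0,\dots,N\}\to[0,\infty]$ has intervals as its sublevel sets.

We also assume that the costs can be evaluated efficiently and that some plan has finite cost.

Assumption (A2) covers fixed charges $\ell\cdot\mathbf 1[x>0]$ and the economic-order-quantity cost $\sqrt{\ell x}$. It also covers the cheapest mix of standard shipments and repeatable capacity contracts, when both are priced per unit of distance. Assumption (A3) covers exact supplies and demands, supply limits, storage limits, and convex holding and backlog costs.

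An algorithm is an *$\alpha$-approximation* if its expected cost is at most $\alpha$ times the optimum.

**THEOREM 1.** *Under (A1)–(A3), for every $\delta\in(0,1]$, problem $\mathbf P$ has an $O(\log n\log^{1+\delta}N)$-approximation running in time $N^{O(1/\delta)}$. It also has an $O(\log n)$-approximation running in time $N^{O(\log N)}$.*

A metric has *doubling dimension* at most $\beta$ if every ball can be covered by $2^\beta$ balls of half its radius. We say that *discounts are bounded by $\rho$* if $c(\ell,x)/x\le\rho\,c(\ell,x')/x'$ for all $\ell$ and all $x,x'\ge1$.

**THEOREM 2.** *Assume (A1)–(A3), doubling dimension at most $\beta$ with $\beta\ge1$, and $\epsilon\in(0,1)$.*

*(a) Problem $\mathbf P$ has a $(2+\epsilon)$-approximation running in time $\exp((\epsilon^{-1}\log N)^{O(\beta)})$.*

*(b) If discounts are bounded by $\rho$, it has a $(1+\epsilon)$-approximation running in time $\exp((\rho\epsilon^{-1}\log N)^{O(\beta)})$.*

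We next define the multi-stage problem, again under (A1). A finite set $\mathcal B$ of bid types is offered on every lane, in any number of copies. A contract of type $b$ has a capacity $y\in[\underline m_b,\overline m_b]$ per stage, where both limits are integers. On a lane of length $\ell$, it costs a fee $f_by\ell$ per stage, plus $g_b\ell$ per unit carried. Standard shipments cost $c_0\ell$ per unit. All rates are nonnegative.

In stage 0, the shipper signs a finite set $Y$ of contracts, with total fee $F(Y)$ per stage. In each stage $t\ge1$, it observes integer net supplies $d_{i,t}$, which are negative for demands. It then chooses real shipment volumes $z_t$, delivered within the stage, and adjustments $w_{i,t}$. A positive adjustment is a short-term purchase or an unmet demand, and a negative one is a disposal. Inventories, measured from their initial levels, evolve as

$$u_{i,t}=u_{i,t-1}+d_{i,t}+w_{i,t}-\sigma_i z_t(i), \tag{2}$$

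where $\sigma_i=1$ for suppliers and $\sigma_i=-1$ for customers.

Each $u_{i,t}$ must stay in a fixed bounded interval containing 0. Its cost is nonnegative and vanishes at 0. An adjustment costs $e_i(w_{i,t})$, where $e_i$ is nonnegative, convex, and piecewise linear with integer breakpoints. Its domain is a bounded interval with integer endpoints. We assume $|d_{i,t}|+|w_{i,t}|\le N$ for all possible values.

The shipper minimizes $F(Y)$ plus the long-run (lim sup) average expected operating cost, in the worst case over one of two families of processes.

- In the **range model**, the family contains all processes with $d^-\le d_t\le d^+$, for given integer vectors $d^-$ and $d^+$.
- In the **marginal model**, it contains all processes in which each $d_{i,t}$ has a given distribution that depends only on $i$. Every atom has probability at least $1/N$.

Dependence across sites and stages is unrestricted in both models. We assume that the optimum is finite.

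**THEOREM 3.** *An $\alpha$-approximation for $\mathbf P$ on the given metric yields a $2\alpha$-approximation for the range model, using two calls. It yields an $(8\alpha\log N)$-approximation for the marginal model, using at most $2\log N$ calls. In both cases, the policy solves one minimum-cost flow problem per stage.*

## 4. Model Formulation

We replace decisions on lanes by decisions at sites. Section 4.1 describes the hierarchy through which sites interact. Section 4.2 gives the new model, and Section 4.3 characterizes its feasible solutions.

### 4.1. Cluster Hierarchy

We use the following theorem of Fakcharoenphol et al. (2004). Given an $n$-point metric with minimum distance at least 1, one can sample in polynomial time nested partitions $\mathcal Q_0,\mathcal Q_1,\dots$ with three properties:

- $\mathcal Q_0$ consists of singletons;
- every part of $\mathcal Q_k$ has diameter at most $2^k$;
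- the first index $k$ at which two distinct points $i,j$ share a part satisfies $\mathbb E[2^k]\le A\ell_{ij}$, where $1\le A=O(\log n)$.

Apply this theorem after identifying sites at distance zero. Let $L\ge2$ be a power of two, and set $J=\lceil\log N/\log L\rceil$. For $0\le k<J$, the *clusters of level $k$* are the parts of $\mathcal Q_{k\log L}$. The only cluster of level $J$ is $\mathcal I$. Clusters at different levels are regarded as distinct, even if they are equal as sets.

Put $\lambda_0=0$ and $\lambda_k=L^k$ for $k\ge1$. Let $D_{ij}=\lambda_k$, where $k$ is the level of the lowest cluster containing both $i$ and $j$. Then

$$\ell_{ij}\le D_{ij},\qquad \mathbb E[D_{ij}]\le AL\,\ell_{ij}. \tag{3}$$

### 4.2. The Lot Model

A *lot* belongs to one site and has a level $k\in\{0,\dots,J\}$ and a positive integer size $y$. Its price is $c(\lambda_k,y)$. It reserves one shipment of at most $y$ units, without naming the other end. A lot of level $k$ at supplier $i$ and a lot of level $k'$ at customer $j$ are *compatible* if $D_{ij}\le\min\{\lambda_k,\lambda_{k'}\}$.

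A *portfolio* gives each site finitely many lots and an integer interval $[\underline s_i,\overline s_i]\subseteq[0,N]$. Its price is the total price of its lots plus $\sum_i\max\{h_i(\underline s_i),h_i(\overline s_i)\}$. It is *feasible* if some flow between compatible lots respects all lot sizes and gives each site a total volume in its interval.

**LEMMA 1.** *(a) Every plan $z$ gives a feasible portfolio of price $2\sum_{(i,j)}c(D_{ij},z_{ij})+\sum_ih_i(z(i))$.*

*(b) Every feasible portfolio can be converted in polynomial time into a plan that costs at most its price.*

For portfolios $P$ and $R$, let $P\oplus R$ give each site the lots of both and the smallest interval containing both intervals. By (A3), its price is at most the sum of the two prices. It is feasible whenever $P$ or $R$ is.

### 4.3. Feasibility Inequalities

Given a portfolio, let $y_i(k)$ be the total size of the lots at site $i$ whose level is at least $k$. Thus $y_i(J+1)=0$.

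Consider a coloring of the clusters with colors 0 and 1. For $a\in\{0,1\}$, let $k_a(i)$ be the lowest level of a cluster of color $a$ containing $i$. Set $k_a(i)=J+1$ if there is none. For a side $\tau\in\{S,D\}$, define

$$V_i^\tau(k_0,k_1)=\begin{cases}\min\{0,\ y_i(k_0)-\underline s_i\},&i\in\mathcal I^\tau,\\ \min\{\overline s_i,\ y_i(k_1)\},&i\notin\mathcal I^\tau,\end{cases} \tag{4}$$

and

$$\mu^\tau(P)=\min_{\text{colorings}}\ \sum_{i\in\mathcal I}V_i^\tau(k_0(i),k_1(i)). \tag{5}$$

Treat sites as the children of the level-0 clusters, at level $-1$. A *context* at level $k$ is a pair $(k_0,k_1)\in\{k+1,\dots,J+1\}^2$ whose minimum is $k+1$. For a cluster $X$ of level $k$ and a context at that level, define

$$V_X^\tau(k_0,k_1)=\min\Big\{\sum_{X'}V_{X'}^\tau(k,k_1),\ \sum_{X'}V_{X'}^\tau(k_0,k)\Big\}, \tag{6}$$

where $X'$ ranges over the children of $X$.

**PROPOSITION 1.** *Each $\mu^\tau(P)$ is an integer in $[-nN,0]$ and equals $V^\tau_{\mathcal I}(J+1,J+1)$. The portfolio $P$ is feasible if and only if $\mu^S(P)=\mu^D(P)=0$.*

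A cluster therefore affects feasibility through at most $4J+6$ numbers, however many exchanges take place inside it.

## 5. A Dynamic Programming Approach

Recursion (6) leads to an exact dynamic program with $N^{O(J)}$ states. Rounding its values directly is unsafe, because large positive and negative terms may nearly cancel. We instead round their increases over a current portfolio. These increases are nonnegative, so their relative errors remain controlled.

### 5.1. The Augmentation Step

Evaluate the sums in (6) by balanced binary trees. The resulting *computation tree* has sites as leaves, together with addition nodes and minimum nodes. Its height is at most

$$H=(J+1)(\lceil\log n\rceil+1).$$

Each node carries a vector with at most $4J+6$ entries.

Fix the current portfolio $P$. An *option* at a node is a portfolio $R$ on the sites below it. Its *gain* is the vector at that node under $P\oplus R$, minus the vector under $P$. By (4) and (6), every entry of a gain is an integer in $[0,nN]$.

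Set $\eta=1/(2H+2)$. Let $\mathcal G$ consist of 0 and the powers of $1+\eta$ in $[1,nN]$. The *class* of a gain is obtained by rounding each entry down to $\mathcal G$. We process the tree from the leaves upward.

1. At a site, for each vector with entries in $\mathcal G$, store a cheapest option whose gain is at least that vector, if one exists.
2. At any other node, combine the options stored at its children in all possible ways. Compute their gains exactly, and store a cheapest option of each class.
3. At the root, return a cheapest stored option $R$ with $\mu^\tau(P\oplus R)\ge\mu^\tau(P)/2$ for both sides $\tau$.

**PROPOSITION 2.** *Let $Z^*$ be the least price of a feasible portfolio. The augmentation step returns an option of price at most $Z^*$, in time $|\mathcal G|^{O(J)}N^{O(1)}$.*

### 5.2. The Complete Procedure

Start with no lots, and give each site a one-point interval that minimizes its cost. Repeat the augmentation step, replacing $P$ by $P\oplus R$ each time. Each step at least halves both shortfalls $-\mu^\tau(P)$. Since these are integers, they vanish after $O(\log N)$ steps. Lemma 1(b) then produces the plan. Appendix B summarizes the procedure.

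## 6. Enhancements to the Approach

### 6.1. Corridors in Low Dimension

In low dimension, we can remove almost all of the distortion in (3). Take $L=2$, a parameter $\zeta\in(0,1/2]$, and $\gamma=\zeta/A$. Using a greedy net, split each cluster of level $k$ into $(1/\gamma)^{O(\beta)}$ *cells* of diameter at most $\gamma\lambda_k$. A level-0 cluster is one cell.

A *corridor* is an ordered pair $(C,C')$ of cells of one cluster, possibly equal. Its *reach* $r$ is the largest distance between a site of $C$ and a site of $C'$. Suppliers in $C$ and customers in $C'$ may commit integer volumes to the following markets of the corridor.

- In the *pooled market*, committing $y$ units costs $c(r,y)$.
- There is a *standard market* for each size $s\le N$ of the form $\lceil(1+\zeta)^m\rceil$, with $m\ge0$ an integer. Commitments must be multiples of $s$, and each block of $s$ units costs $c(r,s)/2$.

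A site commits at most $N$ units in total and pays $h_i$ on that total. Commitments are *balanced* if supply equals demand in every market. The algorithm for Theorem 2 finds the cheapest balanced commitments and converts them into a plan.

### 6.2. Multi-Stage Uncertainty

For contracts $Y$ and net supplies $d$, let $Q_Y(d)$ be the least operating cost of one stage when inventories remain at zero. For $p\in(0,1]$, define

$$\Phi(d,p)=\min_Y\ \{F(Y)+p\,Q_Y(d)\}. \tag{7}$$

**LEMMA 2.** *(a) For every possible $d$, problem (7) is equivalent to an instance of $\mathbf P$ satisfying (A1)–(A3).*

*(b) If $d_t=d$ in every stage, then every policy using $Y$ has lim inf average expected operating cost at least $Q_Y(d)$.*

*(c) If $d'\le d\le d''$, then*

$$Q_Y(d)+Q_Y(d'+d''-d)\le Q_Y(d')+Q_Y(d''). \tag{8}$$

For the range model, we approximate $\Phi(d^-,1)$ and $\Phi(d^+,1)$.

For the marginal model, let $q(p)$ be the vector of marginal $p$-quantiles, and put $K=\lfloor\log N\rfloor+1$. We approximate $\Phi(q(2^{-k}),2^{-k})$ and $\Phi(q(1-2^{-k}),2^{-k})$ for $k=2,\dots,K$.

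In either model, the shipper signs all the contracts found. In each stage it then uses a flow attaining $Q_Y(d_t)$.

## 7. Comparison with Sequential Planning

A sequential method chooses a plan from the locations, supplies, and demands, and only then learns the tariff. For one sink and free transshipment, such a method can come within a constant factor of optimal (Goel and Post 2012). In our setting, every such method can be polynomially worse than optimal.

**THEOREM 4.** *For every integer $k\ge2$, there are $n=k^3+k+2$ sites on a line, with exact supplies and demands, and two tariffs satisfying (A2), with the following property. Every plan, deterministic or random, has expected cost at least $k/3$ times the optimum under one of the two tariffs.*

## 8. Conclusions

In distance-priced markets, freight contracts and direct lanes can be chosen jointly within a polylogarithmic factor of optimal, in time polynomial in $N$. The guarantee holds in one period and in the two stationary multi-stage models of Section 3.

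The results have limits. The running times depend on $N$ itself, so Theorem 1 is polynomial in the input length only for polynomially bounded data. Its ratio is informative when discounts are large. When discounts are small, as in the experiments of Anonymous (n.d.), the relevant result is Theorem 2(b), whose running time is quasi-polynomial. We have not tested the algorithms computationally, and we do not know whether general metrics admit a constant ratio. Known independent stages and voyages lasting several stages remain open.

## References

Angulo G, Van Vyve M (2017) Fixed-charge transportation problems on trees. *Operations Research Letters* 45(3):275–281.

Anonymous (n.d.) Scalable multi-stage stochastic optimization for freight procurement in transportation-inventory systems. Manuscript submitted to *Management Science*.

Arora S (1998) Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. *Journal of the ACM* 45(5):753–782.

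Awerbuch B, Azar Y (1997) Buy-at-bulk network design. *Proc. 38th FOCS*, 542–547.

Balinski ML (1961) Fixed-cost transportation problems. *Naval Research Logistics Quarterly* 8(1):41–54.

Blanchini F, Rinaldi F, Ukovich W (1997) Least inventory control of multistorage systems with non-stochastic unknown inputs. *IEEE Transactions on Robotics and Automation* 13(5):633–645.

Caplice C, Sheffi Y (2003) Optimization-based procurement for transportation services. *Journal of Business Logistics* 24(2):109–128.

Chekuri C, Even G, Kortsarz G (2006) A greedy approximation algorithm for the group Steiner problem. *Discrete Applied Mathematics* 154(1):15–34.

Chen Y, Li S, Liang Z (2025) Complexity and approximation algorithms for fixed charge transportation problems. arXiv:2504.18037.

Fakcharoenphol J, Rao S, Talwar K (2004) A tight bound on approximating arbitrary metrics by tree metrics. *Journal of Computer and System Sciences* 69(3):485–497.

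Ford LR, Fulkerson DR (1962) *Flows in Networks*. Princeton University Press.

Gale D, Politof T (1981) Substitutes and complements in network flow problems. *Discrete Applied Mathematics* 3(3):175–186.

Goel A, Post I (2012) One tree suffices: A simultaneous O(1)-approximation for single-sink buy-at-bulk. *Theory of Computing* 8:351–368.

Guha S, Meyerson A, Munagala K (2009) A constant factor approximation for the single sink edge installation problem. *SIAM Journal on Computing* 38(6):2426–2442.

Kirousis LM, Kranakis E, Krizanc D, Pelc A (2000) Power consumption in packet radio networks. *Theoretical Computer Science* 243:289–305.

Talwar K (2004) Bypassing the embedding: Algorithms for low dimensional metrics. *Proc. 36th STOC*, 281–290.

Tchen AH (1980) Inequalities for distributions with given marginals. *Annals of Probability* 8(4):814–827.

Woeginger GJ (2000) When does a dynamic programming formulation guarantee the existence of a fully polynomial time approximation scheme (FPTAS)? *INFORMS Journal on Computing* 12(1):57–74.

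Wolsey LA (1982) An analysis of the greedy algorithm for the submodular set covering problem. *Combinatorica* 2(4):385–393.

## Appendix A: Mathematical Proofs

### A.1. Proof of Lemma 1

(a) For each lane with $z_{ij}>0$, give both $i$ and $j$ a lot of size $z_{ij}$, at the level of their lowest common cluster. These two lots are compatible, and each has price $c(D_{ij},z_{ij})$. Give site $i$ the interval $\{z(i)\}$. Sending $z_{ij}$ between each such pair of lots shows feasibility.

(b) Feasibility is a network flow problem with integer bounds, so we can compute an integer flow between the lots. Its support is a bipartite graph on the lots. If the support contains a cycle, alternately increase and decrease the flow around it until an edge disappears. This preserves integrality and the load of every lot. We may therefore assume that the support is a forest.

Root each tree, and assign each edge to its endpoint farther from the root. No lot receives more than one edge. Suppose that an edge carries $x$ units from supplier $i$ to customer $j$ and is assigned to a lot of level $k$ and size $y$. Then $x\le y$ and $\ell_{ij}\le D_{ij}\le\lambda_k$. Hence $c(\ell_{ij},x)\le c(\lambda_k,y)$.

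Let $z_{ij}$ be the total flow between lots of $i$ and lots of $j$. By subadditivity, the freight cost of $z$ is at most the total price of the lots. Since $z(i)\in[\underline s_i,\overline s_i]$, assumption (A3) gives $h_i(z(i))\le\max\{h_i(\underline s_i),h_i(\overline s_i)\}$. □

### A.2. Proof of Proposition 1

*Range and recursion.* Every term in (5) is an integer of at least $-N$. If all clusters have color 0, then $k_1(i)=J+1$ for all $i$, and no term is positive. Thus $\mu^\tau(P)\in[-nN,0]$.

A context records the lowest level of each color strictly above a cluster. Giving a level-$k$ cluster color 0 passes the context $(k,k_1)$ to its children. Giving it color 1 passes $(k_0,k)$. The subtrees of the children can then be colored independently. By induction, (6) is the minimum of the sum in (5), restricted to the sites of $X$, over all colorings of $X$ and its descendants. At the root, this minimum is $\mu^\tau(P)$.

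*A network for feasibility.* Construct a network whose nodes are the sites, the lots, and the clusters.

- Each supplier has an arc to each of its lots, and each customer has an arc from each of its lots. The capacity is the size of the lot.
- A supplier lot of level $k$ has uncapacitated arcs to the clusters of levels $0,\dots,k$ that contain its site.
- A customer lot of level $k$ has uncapacitated arcs from the clusters of levels $0,\dots,k$ that contain its site.

A supplier lot and a customer lot are joined by a path exactly when they are compatible. Hence $P$ is feasible exactly when this network has a flow that meets all the intervals.

We use the symmetric supply-demand theorem (Ford and Fulkerson 1962, Chapter II). Consider a capacitated network with a nonnegative interval for the volume at each source and each sink. A flow meeting all the intervals exists if and only if both of the following hold:

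- (S) some flow meets the lower bounds at the sources and the upper bounds at the sinks;
- (D) some flow meets the upper bounds at the sources and the lower bounds at the sinks.

We show that (S) is equivalent to $\mu^S(P)\ge0$. Add a source with an arc of capacity $\underline s_i$ to each supplier $i$. Add a sink with an arc of capacity $\overline s_j$ from each customer $j$. Condition (S) holds exactly when every cut has capacity at least $\sum_{i\in\mathcal I^S}\underline s_i$.

Fix the sides of the clusters, with color 1 for the source side and color 0 for the sink side. The sides of each site and its lots can now be optimized separately.

In a finite cut, a supplier lot adjacent to a color-0 cluster must lie on the sink side. At supplier $i$, these are exactly the lots of level at least $k_0(i)$. We must cut either the arcs into all these lots or the arc into $i$. The least contribution is $\min\{\underline s_i,y_i(k_0(i))\}$.

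Likewise, the lots at customer $j$ of level at least $k_1(j)$ must lie on the source side. The least contribution there is $\min\{\overline s_j,y_j(k_1(j))\}$.

Adding these contributions and subtracting $\sum_{i\in\mathcal I^S}\underline s_i$ gives the sum in (5) for $\tau=S$. Thus (S) is equivalent to $\mu^S(P)\ge0$. Reversing all arcs shows that (D) is equivalent to $\mu^D(P)\ge0$. Both quantities are at most zero, which completes the proof. □

### A.3. Proof of Proposition 2

*The computation at a site.* Enumerate the $O(N^2)$ possible intervals of the option. Let $y(k)$ be the total size of its lots of level at least $k$. Once the interval is fixed, each entry of the gain is a nondecreasing function of a single $y(k)$. A required gain is therefore either impossible or equivalent to lower bounds on $y(0),\dots,y(J)$.

By subadditivity, one lot per level suffices. Replacing each $y(k)$ by $\min\{y(k),N\}$ enlarges no lot and changes no value in (4). It remains to minimize

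$$\sum_{k=0}^Jc\big(\lambda_k,\ y(k)-y(k+1)\big)$$

over integer sequences $N\ge y(0)\ge\dots\ge y(J+1)=0$ that satisfy the lower bounds. This is a shortest path problem with $O(JN)$ nodes.

Each node of the computation tree stores at most $|\mathcal G|^{4J+6}$ options and has at most two children. This proves the time bound.

*Propagation of errors.* At an addition node, the gain is the sum of the two input gains. At a minimum node, consider an entry whose inputs have values $a_1,a_2$ under $P$ and gains $x_1,x_2$. Put $a=\min\{a_1,a_2\}$. The gain of that entry is

$$\min\{(a_1-a)+x_1,\ (a_2-a)+x_2\}.$$

Both constants $a_1-a$ and $a_2-a$ are nonnegative. At either kind of node, the map $\Gamma$ from input gains to output gains is therefore nondecreasing and satisfies

$$\Gamma(\theta x)\ge\theta\,\Gamma(x)\qquad\text{for }0\le\theta\le1. \tag{A.1}$$

Let $P^*$ be a feasible portfolio of price $Z^*$. For a node $v$, let $P_v^*$ be its restriction to the sites below $v$, and let $x_v^*$ be the gain of this restriction. We claim that a node $v$ of height $t$ stores an option that costs no more than $P_v^*$ and has gain at least $(1+\eta)^{-(t+1)}x_v^*$.

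At a site, take the option stored for the class of $x_v^*$. Rounding a nonnegative integer down to $\mathcal G$ loses at most a factor $1+\eta$, so the claim holds.

At another node, combine the options that the induction hypothesis provides at its children. The combination costs no more than $P_v^*$. By monotonicity and (A.1), its gain is at least $(1+\eta)^{-t}x_v^*$. The option stored for its class is no more expensive and loses at most one further factor $1+\eta$. This proves the claim.

The portfolio $P\oplus P^*$ is feasible. By Proposition 1, the gain of $P^*$ at the root is $(-\mu^S(P),-\mu^D(P))$. Since $(1+\eta)^{H+1}\le e^{1/2}<2$, the root stores an option of price at most $Z^*$ with at least half this gain. □

### A.4. Proof of Theorem 1

Let $\mathrm{OPT}$ be the optimum of $\mathbf P$. If $\ell_{ij}>0$, assumption (A2) gives $c(D_{ij},x)\le(D_{ij}/\ell_{ij})\,c(\ell_{ij},x)$. If $\ell_{ij}=0$, then $D_{ij}=0$. Lemma 1(a) and (3) therefore give

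$$\mathbb E[Z^*]\le2AL\cdot\mathrm{OPT}. \tag{A.2}$$

The initial portfolio has price $\sum_i\min h_i\le Z^*$. After $\lfloor\log(nN)\rfloor+1$ augmentations, both values $\mu^\tau$ exceed $-1$, so the portfolio is feasible by Proposition 1. By Proposition 2, its price is $O(\log N)Z^*$. Lemma 1(b) and (A.2) give a plan of expected cost $O(L\log n\log N)\cdot\mathrm{OPT}$.

Choose $L$ to be the least power of two that is at least $\max\{2,\log^\delta N\}$. This gives the stated ratio. We also have

$$J\le1+\frac{\log N}{\delta\log\log N},\qquad|\mathcal G|=O(H\log N)=O(\log^3N).$$

Hence $|\mathcal G|^{O(J)}=N^{O(1/\delta)}$, which proves the first statement.

For the second, take $L=2$ and $\mathcal G=\{0,1,\dots,nN\}$. No rounding occurs, so the root stores an option of price at most $Z^*$ that makes the portfolio feasible in one step. Choosing a cheapest such option gives total price at most $2Z^*$, in time $N^{O(\log N)}$. Now apply (A.2) and Lemma 1(b). □

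### A.5. Proof of Theorem 2

*Computation.* The clusters containing any one site have $M=(\zeta^{-1}\log N)^{O(\beta)}$ markets in total. Process the computation tree upward. The state of a node is the net commitment of its sites, supply minus demand, in each market of the clusters still to be completed above it. For each state, keep the cheapest commitments.

At a site, enumerate all commitments. At an addition node, add the states of the children. When a cluster is completed, retain only the states in which its own markets are balanced. Each node has at most $(2nN+1)^M$ states. We thus find the cheapest balanced commitments in time $\exp((\zeta^{-1}\log N)^{O(\beta)})$.

*From commitments to a plan.* In a standard market, pair the supplier blocks with the customer blocks. Each pair has paid $c(r,s)$, which covers its shipment.

In a pooled market, every participating supplier is within distance $r$ of every participating customer. Choose an integer transportation plan between their commitments whose support is a forest. The charging argument of Lemma 1(b) shows that the commitments pay for it.

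By subadditivity, the sum of all these plans costs at most the price of the commitments.

*From a plan to commitments.* Let $z$ be optimal. Assign lane $(i,j)$ to the corridor formed by the cells of $i$ and $j$ in their lowest common cluster. Its reach satisfies $\ell_{ij}\le r_{ij}\le\ell_{ij}+2\gamma D_{ij}$. By (3) with $L=2$, and by (A2),

$$\mathbb E[c(r_{ij},z_{ij})]\le(1+4\zeta)\,c(\ell_{ij},z_{ij}).$$

For (a), let both ends commit $z_{ij}$ to the pooled market. Merging the commitments of one site in one market does not increase their price. The expected price is at most $2(1+4\zeta)\mathrm{OPT}$. Take $\zeta=\epsilon/8$.

For (b), consider a lane with $z_{ij}\ge1$, and let $s$ be the largest standard size not exceeding $z_{ij}$. Then $z_{ij}-s\le\zeta z_{ij}$. Both ends commit $s$ units to that standard market and the remainder to the pooled market. Together they pay at most

$$c(r_{ij},s)+2c(r_{ij},z_{ij}-s)\le(1+2\rho\zeta)\,c(r_{ij},z_{ij}).$$

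The expected price is at most $(1+2\rho\zeta)(1+4\zeta)\mathrm{OPT}$. We may assume $\rho\ge1$. Take $\zeta=\epsilon/(14\rho)$. □

### A.6. Proof of Lemma 2

Add an outside node, with an arc to each site $i$ carrying the adjustment $w_i$, of either sign. Give each contract its own arc, and give each lane an arc for standard shipments. Then $Q_Y(d)$ is the least cost of a flow with net outflow $d_i$ at every site. All arc costs are convex and nonnegative.

(a) Fix the number of contracts of each type on each lane. A contract of type $b$ with load $x\le\overline m_b$ should have capacity $\max\{\underline m_b,x\}$. Its contribution to (7) is

$$\ell\big(f_b\max\{\underline m_b,x\}+p\,g_bx\big).$$

This function is convex with integer breakpoints, so the resulting flow problem has an integer optimum.

Let $\varphi_p(x)$ be the least cost of splitting $x$ units into integer loads over unit distance. Each load uses either a contract, at the cost above, or standard shipments, at $pc_0$ per unit. The function $\varphi_p$ is nondecreasing and subadditive, and a knapsack recursion computes it. Problem (7) is then $\mathbf P$ with

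$$c(\ell,x)=\ell\,\varphi_p(x),\qquad h_i(s)=p\,e_i(\sigma_is-d_i).$$

These functions satisfy (A2) and (A3).

(b) Average the expected arc flows over the first $T$ stages. Inventories and adjustments are bounded, so these averages are bounded. By (2), they satisfy the balance equations for $d$ up to an error $O(1/T)$. Every limit point is therefore feasible for $Q_Y(d)$. By convexity, the cost of the averaged flow is at most the average expected operating cost. The claim follows from the continuity of the arc costs on their closed domains.

(c) Assume that the right side of (8) is finite. Let $x'$ and $x''$ be optimal flows for $d'$ and $d''$. Their difference $x''-x'$ has net outflow $d''_i-d'_i\ge0$ at every site. Decompose it into cycles and paths from sites to the outside node, all agreeing in sign with $x''-x'$ on each arc.

From the paths starting at $i$, select a total amount $d_i-d'_i$. Let $\pi$ be the sum of the selected flows. Then $x'+\pi$ has net outflows $d$, and $x''-\pi$ has net outflows $d'+d''-d$. On each arc, these two flows lie between $x'$ and $x''$ and have sum $x'+x''$. Convexity of the arc costs gives (8). □

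### A.7. Proof of Theorem 3

Since $Q_Y\ge0$, inequality (8) implies

$$Q_Y(d)\le Q_Y(d')+Q_Y(d'')\qquad\text{whenever }d'\le d\le d''. \tag{A.3}$$

Adding contracts never increases $Q_Y$. Let $\mathrm{OPT}$ now denote the multi-stage optimum, and let $\widehat Y$ be the contracts signed in Section 6.2.

*Range model.* The constant processes $d^-$ and $d^+$ belong to the family. By Lemma 2(b), both $\Phi(d^-,1)$ and $\Phi(d^+,1)$ are at most $\mathrm{OPT}$. By (A.3), our policy pays at most

$$F(\widehat Y)+Q_{\widehat Y}(d^-)+Q_{\widehat Y}(d^+)$$

in every stage. This is at most the sum of the costs of the two computed solutions, whose expectation is at most $2\alpha\cdot\mathrm{OPT}$.

*Marginal model, lower bound.* Put $\overline Q_Y=\int_0^1Q_Y(q(p))\,dp$. Let $U$ be uniform on $(0,1)$. The process that equals $q(U)$ in every stage belongs to the family and takes finitely many values. By Lemma 2(b), every policy using $Y$ has worst-case cost at least $F(Y)+\overline Q_Y$.

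Let $d$ be $q(2^{-k})$ or $q(1-2^{-k})$. For $0<p<2^{-k}$, inequality (A.3) gives $Q_Y(d)\le Q_Y(q(p))+Q_Y(q(1-p))$. Integrating over these $p$ gives $2^{-k}Q_Y(d)\le\overline Q_Y$. Each of the $2(K-1)$ single-period instances therefore has optimum at most $\mathrm{OPT}$.

*Marginal model, upper bound.* All atoms have probability at least $1/N>2^{-K}$. Thus $q(2^{-K})$ and $q(1-2^{-K})$ are the smallest and largest possible vectors. By (A.3), $Q_{\widehat Y}$ is finite on the box between them. Applying (8) to the coordinatewise minimum and maximum of two vectors shows that it is supermodular there.

Among random vectors with given marginals, the comonotone vector $q(U)$ maximizes the expectation of every finite supermodular function (Tchen 1980). Hence our policy has expected operating cost at most $\overline Q_{\widehat Y}$ in each stage, under every process in the family.

Partition $(0,1)$ into sets $B_2,\dots,B_K$. For $k<K$, let

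$$B_k=\{p:\ 2^{-k}<\min\{p,1-p\}\le2^{-k+1}\},$$

and let $B_K$ contain the remaining points. Each $B_k$ has measure at most $4\cdot2^{-k}$. For $p\in B_k$, we have $q(2^{-k})\le q(p)\le q(1-2^{-k})$. By (A.3),

$$\overline Q_{\widehat Y}\le4\sum_{k=2}^K2^{-k}\Big(Q_{\widehat Y}\big(q(2^{-k})\big)+Q_{\widehat Y}\big(q(1-2^{-k})\big)\Big).$$

It follows that $F(\widehat Y)+\overline Q_{\widehat Y}$ is at most four times the total cost of the computed single-period solutions. Its expectation is at most $8(K-1)\alpha\cdot\mathrm{OPT}\le8\alpha\log N\cdot\mathrm{OPT}$. □

### A.8. Proof of Theorem 4

Place the sites on a line as follows:

- at position 0, $k$ small suppliers, each with supply $k^2$;
- at position 1, one large supplier with supply $k^3$, and $k^3$ small customers, each with demand 1;
- at position $k$, one large customer with demand $k^3$.

Use the tariffs $c_1(\ell,x)=\ell\min\{x,1\}$ and $c_2(\ell,x)=\ell\min\{x,k^2\}$. Each describes a choice between a standard rate and one fixed-fee contract. For a given plan, let $t$ be the expected volume sent from small suppliers to small customers.

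A lane into a small customer carries at most one unit. The expected cost under $c_1$ is therefore at least $t$. Sending all small supplies to the large customer, and serving the small customers locally, costs $k^2$.

A lane out of a small supplier carries at most $k^2$ units. The expected cost under $c_2$ is therefore at least $k(k^3-t)$. Sending all small supplies to the small customers, and the large supply to the large customer, costs $k^3+(k-1)k^2\le2k^3$.

One of the two ratios is consequently at least

$$\max\Big\{\frac t{k^2},\ \frac{k^3-t}{2k^2}\Big\}\ge\frac k3.\qquad\square$$

## Appendix B: The Approximation Framework

**Algorithm B.1.** Procurement on direct lanes.

1. Choose $L$ as in Appendix A.4, and sample the hierarchy of Section 4.1.
2. Let $P$ have no lots, with each site's interval at a minimizer of $h_i$.
3. Evaluate $\mu^S(P)$ and $\mu^D(P)$ by (6). If both are zero, go to step 5.
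4. Compute $R$ by the augmentation step of Section 5.1. Replace $P$ by $P\oplus R$, and return to step 3.
5. Compute an integer flow between the lots of $P$, and cancel its cycles. Return the resulting lane volumes.
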